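# Round-Robin Regret in Multi-Objective Linear Bandits: Instance-Wise Bounds and the Price of Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear bandit serves $M$ objectives in turn and observes all $M$ rewards, the pulls made for one objective are free samples for the others. Earlier work gives sufficient conditions under which this makes exploration almost unnecessary. We quantify what the sharing is worth for any finite arm set in $\mathbb R^d$ and any objectives, under independent Gaussian noise. Our measure is the round-robin regret, which compares each pull with the best arm for the objective being served. For bounded gaps, one algorithm has regret $O(\Gamma+M+d^2\log T)$, where $\Gamma$ is an explicit design functional of the instance. Let $\Gamma_q$ be the same functional with the estimation errors of $q=\widetilde O(d)$ objectives deleted. Once $\Gamma_q$ exceeds $\widetilde O(M+d^2)$, every algorithm has regret $\widetilde\Omega(\Gamma_q)$ on a nearby instance. We also study the coefficient of $\sqrt T$ in the minimax regret as $T\to\infty$. With at least order $d\log^2d$ objectives, we determine it on every finite arm set up to a factor $O(\log^5d)$. For every $M$, it is at most $O(\min\{\sqrt M,d^{1/4}\})$ times the single-objective coefficient of the same arm set, and some arm sets attain this ratio up to $O((\log d)^{1/4})$.

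## 1 Introduction

Additional objectives affect a bandit learner in two ways. Each brings another parameter to estimate, but each also pulls arms that the others would have had to pay for. Anonymous (n.d.) asked whether the second effect can prevail. They showed that a round-robin greedy rule has regret $\widetilde O(\sqrt{dT}/\lambda_0)$ after a short warm-up, where $\lambda_0$ measures the diversity of the objectives. Their result requires that the objectives span $\mathbb R^d$ and that each has an arm almost parallel to it.

That theorem identifies one favorable regime. It leaves open what is achievable inside the regime, what happens outside it, and whether diversity can do harm. We therefore ask:

*For a given arm set and given objectives, how much regret is unavoidable?*

The difficulty lies in the lower bound. The natural complexity measures are Gaussian widths of fixed sampling designs. For single-objective identification, adaptive sampling can beat these by a polynomial factor (Maiti et al., 2026), because the learner can aim its measurements at whatever it is still unsure about. We show that many objectives remove this advantage. Their uncertainties point in different directions and one arm has to measure them all, so the total information in a pull is bounded by a fixed quadratic form. This turns a design problem into a lower bound for all adaptive algorithms.

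### 1.1 Contributions

All results concern round-robin regret, finite arm sets and independent Gaussian noise.

- **An upper bound for every instance.** For bounded gaps, the algorithm `MORR-Design` has regret $O(\Gamma+M+d^2\log T)$, with no diversity or regularity assumption (Theorem 1). In the regime of Anonymous (n.d.), the leading term is $O(\sqrt T)$, independent of the dimension (Corollary 1).
- **A local lower bound at finite horizons.** If $\Gamma_q$ exceeds $\widetilde O(M+d^2)$, every algorithm has regret $\widetilde\Omega(\Gamma_q)$ on a nearby instance (Theorem 2). This is our main result. The two functionals always satisfy $\Gamma_q\le\Gamma\le2\Gamma_q+3d\sqrt{qT/M}$ (Proposition 1).
- **The minimax regret of every arm set.** For $M\ge Cd\log^2d$, the asymptotic coefficient of $\sqrt T$ equals a geometric invariant of the arm set, up to a factor $O(\log^5d)$ (Theorem 3).
- **The price of many objectives.** Passing from one objective to $M$ multiplies this coefficient by at most $O(\min\{\sqrt M,d^{1/4}\})$. On some arm sets it multiplies it by $\Omega(\min\{\sqrt M,(d/\log d)^{1/4}\})$ (Theorem 4). Diverse objectives can therefore make learning polynomially harder, although all rewards are observed.

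### 1.2 Related Work

**Table 1:** Closest results.

| Paper | Objectives | Scope | Result |
|---|---|---|---|
| Anonymous (n.d.); Ann & Oh (2026) | Multiple | Spanning objectives with good arms | $\widetilde O(\sqrt T)$ regret for near-greedy rules |
| Hao et al. (2020) | Single, with contexts | Fixed instance, $T\to\infty$ | Optimal coefficient of $\log T$ |
| Wagenmaker et al. (2021) | Single | Finite horizon | Gaussian-width regret upper bounds |
| Maiti et al. (2026) | Single | Identification with fixed designs | Tight Gaussian-width sample complexity |
| This work | Multiple | Finite horizon, adaptive algorithms | Instance-wise upper and lower bounds (Theorems 1 and 2) |

Multi-objective bandits were introduced by Drugan & Nowe (2013) and extended to generalized linear rewards by Lu et al. (2019). Much of this literature studies Pareto regret, for which several objectives are no harder than one (Xu & Klabjan, 2023; Guan & Xu, 2026). That metric allows the learner to ignore all objectives but one. Serving every objective gives a contextual bandit with cross-learning (Balseiro et al., 2019). Free exploration has been obtained from diverse contexts (Kannan et al., 2018; Bastani et al., 2021) and from diverse rewards (Anonymous, n.d.; Ann & Oh, 2026; Woo et al., 2026).

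Our algorithm adapts the phased design method of Wagenmaker et al. (2021), including its sparse rounding. Maiti et al. (2026) prove their lower bound with a Gaussian prior tailored to one fixed design. We need a prior that works against all adaptive designs at once and also accounts for the cost of sampling. Our example for Theorem 4 borrows their use of a union of blocks. The proofs also use log-determinant designs (Kiefer & Wolfowitz, 1960; Foster et al., 2020), information bounds on selection bias (Russo & Zou, 2016), and the rate–distortion view of learning targets (Russo & Van Roy, 2022).

## 2 Problem Settings

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\operatorname{avg}_m=\frac1M\sum_{m=1}^M$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log(dT)$.

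### 2.2 Multi-Objective Linear Bandits

The arm set $\mathcal X\subset\mathbb R^d$ is finite, known and spanning, with $d\ge2$. An instance is a list $\Theta=(\theta_1,\dots,\theta_M)$ of unknown vectors. In round $t$ the learner pulls $x(t)\in\mathcal X$. For every $m$, it observes $\langle\theta_m,x(t)\rangle$ plus $N(0,1)$ noise, independent across rounds and objectives. Put
$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle\theta,x\rangle .$$
We abbreviate $\Delta_{\theta_m}$ to $\Delta_m$, and write $B(\Theta)=\max_{m,x}\Delta_m(x)$ for the largest gap.

#### 2.2.1 Round-Robin Regret

**Definition 1 (Round-robin regret).** Let $m(t)\in\{1,\dots,M\}$ be congruent to $t$ modulo $M$. Then
$$R(T;\Theta)=\mathbb E\sum_{t=1}^T\Delta_{m(t)}(x(t)).$$

This is the quantity bounded in the proofs of Anonymous (n.d.), and it controls both of their criteria. The Pareto regret is at most $R$. By Markov's inequality, their objective fairness index satisfies $p_{\epsilon,T}\ge\lfloor T/M\rfloor/T-R/(\epsilon T)$. Our lower bounds concern $R$, not Pareto regret.

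#### 2.2.2 Minimax Coefficient

**Definition 2 (Minimax coefficient).**
$$W_M(\mathcal X)=\limsup_{T\to\infty}\frac1{\sqrt T}\ \inf_{\text{algorithms}}\ \sup_{\Theta:\,B(\Theta)\le1}R(T;\Theta).$$

## 3 Proposed Algorithm

### 3.1 The Design Functional

An *allocation* $\pi=(\pi_1,\dots,\pi_M)$ assigns a distribution on $\mathcal X$ to each objective. Its cost and its shared Gram matrix are
$$\operatorname{cost}(\pi)=\operatorname{avg}_m\mathbb E_{x\sim\pi_m}\Delta_m(x),\qquad V(\pi)=\operatorname{avg}_m\mathbb E_{x\sim\pi_m}xx^\top .$$
We measure the effect of an estimation error with covariance $\Sigma$ by a Gaussian width that is offset by the gaps:
$$J_\theta(\Sigma)=\mathbb E_{z\sim N(0,\Sigma)}\max_{x\in\mathcal X}\big[\langle z,x\rangle-\Delta_\theta(x)\big]=\mathbb E\,h(\theta+z)-h(\theta).$$

**Definition 3 (Design functional).** For real $n>0$, let
$$\rho(\Theta,n)=\inf_{\pi:\,V(\pi)\succ0}\Big\{\operatorname{cost}(\pi)+\frac1M\sum_{m=1}^MJ_{\theta_m}\big((nV(\pi))^{-1}\big)\Big\}.\tag{1}$$
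Define $\rho_q$ in the same way, with the $q$ largest terms of the sum deleted for each $\pi$. Set
$$\Gamma(\Theta,T)=\int_0^T\rho(\Theta,n)\,dn,\qquad\Gamma_q(\Theta,T)=\int_0^T\rho_q(\Theta,n)\,dn,\qquad\omega(\mathcal X)=\sup_{M,\Theta}\rho(\Theta,1).$$

The function $\rho$ is positive and nonincreasing in $n$. Rescaling gives the equality below, and Lemma A.2 gives $\omega\le d$:
$$\rho(\Theta,n)=\frac{\rho(\sqrt n\,\Theta,1)}{\sqrt n}\le\frac{\omega(\mathcal X)}{\sqrt n}\le\frac d{\sqrt n}.\tag{2}$$

### 3.2 Multi-Objective Round Robin – Design Algorithm

**Algorithm 1 (`MORR-Design`).** Start with $\widehat\Theta=0$. In epoch $j=1,2,\dots$, put $n_j=2^{j-1}M$ and do the following.

1. Find an allocation $\pi$ whose value in problem (1) for $(\widehat\Theta,\,2^{-14}n_j)$ is at most twice the infimum.
2. For each of the next $n_j$ rounds $t$, take the distribution $p_t=\pi_{m(t)}$. Replace $(p_t)$ by a basic feasible solution of the linear system that keeps each $p_t$ a distribution and preserves $\sum_t\mathbb E_{p_t}xx^\top$ and $\sum_t\mathbb E_{p_t}\Delta_{\hat\theta_{m(t)}}(x)$.
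3. In round $t$, pull the arm of smallest estimated gap in the support of $p_t$. Afterwards, spend one extra round pulling $x$ for each unused support pair $(t,x)$.
4. Replace $\widehat\Theta$ by the least-squares estimates from this epoch.

The system in step 2 has $n_j+D$ equations, where $D=d(d+1)/2+1$. An epoch therefore has at most $D$ extra rounds, and its Gram matrix dominates $n_jV(\pi)$. The algorithm needs no knowledge of $T$, $B(\Theta)$ or any diversity parameter.

### 3.3 Free Exploration as a Special Case

The *greedy allocation* gives each objective one of its optimal arms and has zero cost. Exploration is free when this allocation nearly solves (1). In general, the first-order conditions at a minimizer show that $\pi_m$ is supported on maximizers of $\langle\theta_m,x\rangle+x^\top Qx$, for one matrix $Q\succeq0$ common to all objectives. Each objective thus acts greedily, with a bonus for information that is useful to the group.

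## 4 Analysis

### 4.1 The Regret Bound of MORR-Design

**Theorem 1 (Upper bound).** For every $\mathcal X$, $\Theta$ and $T$, `MORR-Design` satisfies
$$R(T;\Theta)\le C\,\Gamma(\Theta,T)+C\,B(\Theta)\big(M+d^2\log(2T)\big).$$

The proof is given in Appendix A.2.

**Corollary 1 (Diverse objectives with good arms).** Suppose that $|x|\le1$ on $\mathcal X$, and that $|\theta_m|=1$ and $h(\theta_m)\ge\gamma$ for all $m$. Let $\lambda_0=\lambda_{\min}(\operatorname{avg}_m\theta_m\theta_m^\top)>0$. If $1-\gamma\le\lambda_0/8$, then `MORR-Design` satisfies
$$R(T;\Theta)\le C\Big(\sqrt{(1-\gamma)dT/\lambda_0}+\frac d{\lambda_0}\log(2T)+M\Big).$$

The proof is given in Appendix A.3.

**Discussion of Theorem 1.** The assumptions of Anonymous (n.d.) imply those of Corollary 1 with $1-\gamma\le\lambda_0^2/18$. Since $\lambda_0\le1/d$, our leading term is then at most $C\sqrt T$, whereas $\sqrt{dT}/\lambda_0\ge d^{3/2}\sqrt T$. Their algorithm is simpler, however, and allows sub-Gaussian noise. On a sufficiently fine net of the sphere with $\lambda_0\asymp1/d$, the corollary gives $O(d^2\log T+M)$. A single objective on the sphere has minimax regret of order $d\sqrt T$ (Rusmevichientong & Tsitsiklis, 2010).

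### 4.2 An Instance-Wise Lower Bound

An algorithm that guesses $\Theta$ has no regret on $\Theta$, so a lower bound for all algorithms must allow perturbations. Ours apply even to an algorithm that is told the unperturbed instance.

**Theorem 2 (Local lower bound).** There are universal constants $C,c>0$ for which the following holds. Let $\Theta$ be any instance, and put $\ell=\log(3d+T)$, $q=\lceil Cd\ell^4\rceil$ and $\Gamma_q=\Gamma_q(\Theta,T)$. Suppose that $\Gamma_q\ge C(M+d^2)\ell^9$. Then there is $\tau\le T$ such that, for every algorithm, some instance $\Theta'$ satisfies
$$R(T;\Theta')\ge R(\tau;\Theta')\ge c\,\Gamma_q/\ell^9 .$$
The instance $\Theta'$ is close to $\Theta$ in two senses.

1. There are $a_m\in[0,\,Cd^2\ell^4/\Gamma_q]$ with $\operatorname{avg}_ma_m\le\Gamma_q/\tau$ such that, on all arms,
$$\Delta_{\theta'_m}\le2\Delta_{\theta_m}+a_m,\qquad\Delta_{\theta_m}\le C\ell\,\Delta_{\theta'_m}+a_m .$$
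2. $\Gamma(\Theta',\tau)\le C\ell^2\,\Gamma(\Theta,T)$.

**Proposition 1 (Effect of deleting $q$ objectives).** For all $\Theta$, $T$ and $q$,
$$\Gamma_q\le\Gamma\le2\Gamma_q+3\,\omega(\mathcal X)\sqrt{qT/M}.$$
If every vector in the list $\Theta$ occurs at least $2q$ times, then $\Gamma\le2\Gamma_q$.

The proofs are given in Appendices B.4 and A.4.

**Discussion of Theorem 2.** Consider instances with bounded gaps and with $\Gamma$ above $\widetilde O(M+d^2)$. Theorems 1 and 2 then match up to logarithmic factors whenever $\Gamma=O(\Gamma_q)$. By Proposition 1, this holds as soon as $\Gamma\ge6\omega\sqrt{qT/M}$. That threshold is a fraction $3\sqrt{q/M}$ of the worst-case bound $2\omega\sqrt T$, so it shrinks as objectives are added. If each objective occurs at least $2q$ times, the threshold is not needed. In these cases $\Gamma$ describes the difficulty of the problem itself, and comparing its values for two lists of objectives shows which is easier to learn.

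### 4.3 The Minimax Regret of an Arm Set

**Theorem 3 (Minimax regret).** For every $\mathcal X$ and $M$, we have $W_M(\mathcal X)\le C\omega(\mathcal X)$. If $M\ge Cd\log^2d$, then also
$$W_M(\mathcal X)\ge c\,\omega(\mathcal X)/\log^5d .$$

The proof is given in Appendix B.5. No objectives are deleted in this statement, and no factor $\log T$ is lost.

### 4.4 The Price of Many Objectives

**Theorem 4 (Price of many objectives).**

(a) For every $\mathcal X$ and $M$,
$$W_M(\mathcal X)\le C\min\{\sqrt M,\ d^{1/4}\}\,W_1(\mathcal X).$$

(b) For every sufficiently large $d$, there is a finite $\mathcal X\subset\mathbb R^d$ such that, for all $M$,
$$W_M(\mathcal X)\ge c\min\{\sqrt M,\ (d/\log d)^{1/4}\}\,W_1(\mathcal X).$$

The proof is given in Appendix C.

**Discussion of Theorem 4.** The factor $\sqrt M$ is what one pays for running $M$ learners that share no data. On the arm set in (b), sharing saves only a constant factor until $M$ reaches about $\sqrt{d/\log d}$. The loss is caused by differences between the objectives. On that arm set, `MORR-Design` has leading term $O(\sqrt{dT\log d})$ for any number of identical objectives, while sufficiently many different objectives force regret at least $c\,d^{3/4}\sqrt T$.

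## 5 Conclusion

One design functional accounts for both effects of objective diversity. It gives logarithmic regret when the objectives explore for one another, and it shows that the worst-case cost of many objectives is $d^{1/4}$ up to logarithms.

The results have several limits. The local lower bound omits $\widetilde O(d)$ objectives and says nothing about regret below $\widetilde O(M+d^2)$. The lower bounds use independent Gaussian noise. We have not optimized the logarithmic powers, and we make no claim about computation on implicitly described arm sets.

## References

H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.

Anonymous. Mostly exploration-free algorithms for multi-objective linear bandits. Manuscript under double-blind review, n.d.

S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.

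H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

M. Drugan and A. Nowe. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

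S. Lu, G. Wang, Y. Hu, and L. Zhang. Multi-objective generalized linear bandits. *IJCAI*, 2019.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

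J. Woo, G. Joshi, and Y. Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.

M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.

# Appendix

## A Analysis of MORR-Design

### A.1 Two Basic Lemmas

Fix $\theta$ and an optimal arm $x^*$ for it. Define
$$u(z,x)=\langle z,x-x^*\rangle-\Delta_\theta(x),\qquad f(z)=\max_xu(z,x),\qquad F_\theta(z)=\max\{f(z),f(-z)\}.$$
Both $f$ and $F_\theta$ are convex, nonnegative and zero at the origin, and $F_\theta$ is even. For $z\sim N(0,\Sigma)$, we have $\mathbb Ef(z)=J_\theta(\Sigma)\le\mathbb EF_\theta(z)\le2J_\theta(\Sigma)$. Moreover,
$$\Delta_{\theta+z}(x)=f(z)-u(z,x).\tag{3}$$

**Lemma A.1 (Stability).**

(a) $J_\theta$ is monotone in $\Sigma$, and $J_\theta(\Sigma/s^2)\le J_\theta(\Sigma)/s$ for $s\ge1$.

(b) If $\Delta_\theta\le\lambda\Delta_{\theta'}+a$ with $\lambda>0$, then $J_{\theta'}(\Sigma)\le(J_\theta(\lambda^2\Sigma)+a)/\lambda$.

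(c) If $0<\eta\le1$ and $F_\theta((1+\eta)z)\le A$, then $\Delta_{\theta+z}\le2\Delta_\theta+2A$ and $\Delta_\theta\le(2\Delta_{\theta+z}+A)/\eta$.

*Proof.* Part (a) follows from Jensen's inequality, convexity of $f$, and $f(0)=0$. For (b), use
$$\langle z,x\rangle-\Delta_{\theta'}(x)\le\big(\langle\lambda z,x\rangle-\Delta_\theta(x)+a\big)/\lambda.$$
For (c), insert $0\le f(z)\le A$ and $|\langle z,x-x^*\rangle|\le(\Delta_\theta(x)+A)/(1+\eta)$ into (3). ∎

**Lemma A.2 (Cost-penalized design).** For every $\Theta$ and $\kappa>0$, there are an allocation $\pi^\circ$ with $V^\circ=V(\pi^\circ)\succ0$ and numbers $a_m\ge0$ such that
$$\kappa\|x\|^2_{(V^\circ)^{-1}}\le\Delta_m(x)+a_m\ \text{ for all }m,x,\qquad\operatorname{cost}(\pi^\circ)+\operatorname{avg}_ma_m\le\kappa d.$$
Consequently $\omega(\mathcal X)\le d$.

*Proof.* Let $\pi^\circ$ maximize $\kappa\log\det V(\pi)-\operatorname{cost}(\pi)$. Differentiating towards any $\pi$ gives
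$$\kappa\operatorname{tr}\big((V^\circ)^{-1}V(\pi)\big)-\operatorname{cost}(\pi)\le\kappa d-\operatorname{cost}(\pi^\circ).$$
Put $a_m=\max_x[\kappa\|x\|^2_{(V^\circ)^{-1}}-\Delta_m(x)]$ and take $\pi_m$ to be a point mass at a maximizer. This proves the first claim.

Cauchy–Schwarz and the arithmetic–geometric mean inequality now give $\langle z,x\rangle-\Delta_m(x)\le a_m+\|z\|^2_{V^\circ}/(4\kappa)$. Hence $\rho(\Theta,1)\le\kappa d+d/(4\kappa)$. Take $\kappa=1/2$. ∎

### A.2 Proof of Theorem 1

The claim is trivial for $T<M$, so let $T\ge M$ and write $B=B(\Theta)$. At the start of epoch $j$, let $e_{j,m}$ be the least $a\ge0$ with
$$\Delta_{\hat\theta_m}\le2\Delta_m+a\quad\text{and}\quad\Delta_m\le2\Delta_{\hat\theta_m}+a.$$
Put $e_j=\operatorname{avg}_me_{j,m}$, so that $e_1\le B$. Put $\rho_j=\rho(\Theta,2^{-16}n_j)$.

Let $v_j$ be the value of the allocation $\pi$ chosen in step 1. Lemma A.1(b) gives $\rho(\widehat\Theta,n)\le2\rho(\Theta,n/4)+\frac32e_j$ for every $n$. Therefore $v_j\le4\rho_j+3e_j$.

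The estimated gaps of the $n_j$ scheduled pulls sum to at most $n_jv_j$. The regret of the epoch is thus at most
$$n_j(2v_j+e_j)+DB\le n_j(8\rho_j+7e_j)+DB.\tag{4}$$

All pulls of the epoch are fixed at its start. Given the past, each new estimation error $z_m$ is therefore a centered Gaussian with covariance at most $\Sigma=(n_jV(\pi))^{-1}$. Lemma A.1(c) with $\eta=1$ gives $e_{j+1,m}\le2F_{\theta_m}(2z_m)$. Using (a) with $s=32$, and then (b),
$$\mathbb E[e_{j+1}\mid\text{past}]\le4\operatorname{avg}_mJ_{\theta_m}(4\Sigma)\le\tfrac18\operatorname{avg}_mJ_{\theta_m}(2^{12}\Sigma)\le\tfrac1{16}\big(\operatorname{avg}_mJ_{\hat\theta_m}(2^{14}\Sigma)+e_j\big).$$
The right side is at most $(v_j+e_j)/16\le(\rho_j+e_j)/4$.

Every epoch that starts by time $T$ has $n_j\le2T$. Summing over all $j$ with $n_j\le2T$, and using $n_{j+1}=2n_j$, we obtain
$$\sum_jn_j\mathbb Ee_j\le2MB+\sum_jn_j\rho_j.$$
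Since $\rho$ is nonincreasing in $n$, we have $\sum_jn_j\rho_j\le2^{17}\Gamma(\Theta,T)$. Summing (4) completes the proof. ∎

### A.3 Proof of Corollary 1

Every arm satisfies $|x-\theta_m|^2\le2(1-\gamma)+2\Delta_m(x)$. In particular, an optimal arm is within $\sqrt{\lambda_0}/2$ of $\theta_m$. By the triangle inequality, the greedy allocation has $V\succeq\lambda_0I/4$. The same bound on $|x-\theta_m|$ gives
$$\langle z,x-\theta_m\rangle-\Delta_m(x)\le|z|\sqrt{2(1-\gamma)}+|z|^2/2.$$
For $z\sim N(0,(nV)^{-1})$, we have $\mathbb E|z|^2\le4d/(n\lambda_0)$. Hence
$$\rho(\Theta,n)\le\sqrt{\frac{8(1-\gamma)d}{n\lambda_0}}+\frac{2d}{n\lambda_0}.$$
Integrate this over $[1,T]$ and use (2) on $(0,1)$. Theorem 1 gives the result, since $B(\Theta)\le2$ and $d^2\le d/\lambda_0$. ∎

### A.4 Proof of Proposition 1

Clearly $\Gamma_q\le\Gamma$. If each vector occurs at least $2q$ times, deleting $q$ terms leaves at least half of every group of equal terms, so $\rho_q\ge\rho/2$.

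For the general bound, the case $q=0$ is trivial and the case $q>M$ follows from (2). Otherwise, take a near-optimal allocation for $\rho_q(\Theta,n/2)$, and let $\Theta_0$ be the $q$ objectives it deletes. Take a second allocation that is near-optimal for $\rho(\Theta_0,nq/(2M))$ on those objectives and greedy on the others. Averaging the two gives
$$\rho(\Theta,n)\le\rho_q(\Theta,n/2)+\frac qM\,\rho\Big(\Theta_0,\frac{nq}{2M}\Big)\le\rho_q(\Theta,n/2)+\omega\sqrt{\frac{2q}{Mn}}.$$
Integrate over $n$. ∎

## B Lower Bounds

The argument has three steps. Lemma B.1 turns a large width into a prior that is hard for one design. Lemma B.2 combines such priors into one that is hard for every allocation. Lemma B.3 shows that, with enough objectives, it is hard for every adaptive algorithm.

### B.1 From Width to a Hard Prior

**Definition B.1 (Hard prior).** Fix $\Lambda\ge2$. A finitely supported law of $z\in\mathbb R^d$ is *$(\delta,k)$-hard at $\theta$* if:

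- **(H1)** every random arm $\hat x$ jointly distributed with $z$ satisfies $\mathbb E\Delta_{\theta+z}(\hat x)\ge\delta\,(1-I(z;\hat x)/k)$;
- **(H2)** $F_\theta((1+1/\Lambda)z)\le\Lambda\delta$ almost surely.

By Lemma A.1(c), condition (H2) implies
$$\Delta_{\theta+z}\le2\Delta_\theta+2\Lambda\delta,\qquad\Delta_\theta\le2\Lambda\Delta_{\theta+z}+\Lambda^2\delta.\tag{5}$$

**Lemma B.1.** Let $L\ge\log(3d)$ and $\Lambda=\lceil C_1L\rceil$, where $C_1$ is a large universal constant. Let $\Sigma\succ0$ and $J=J_\theta(\Sigma)$. Suppose that, for some $0<b\le e^LJ$,
$$F_\theta(z)\le J/2+b\|z\|^2_{\Sigma^{-1}}\quad\text{for all }z.$$
Then there is a $(\delta,k)$-hard prior at $\theta$, with $\delta$ and $k$ integer powers of two, such that
$$J/\Lambda\le\delta\le CbdL,\qquad2^{-11}\le k\le CdL,\qquad\mathbb E\|z\|^2_{\Sigma^{-1}}\le CLk.$$

*Proof.* Change coordinates so that $\Sigma=I$. Write $F=F_\theta$ and $\eta=1/\Lambda$, and let $g\sim N(0,I)$.

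*Step 1: isolate one scale.* From $J\le\mathbb EF(g)\le J/2+bd$ we get $J\le2bd$. The hypothesis also gives $\mathbb EF(g)^2\le e^{4L}J^2$. By Cauchy–Schwarz, $\mathbb P(F(g)\ge J/2)\ge e^{-4L}/4$. By the chi-square tail bound, for a suitable $C$ the event
$$E_0=\{F(g)\ge J/2,\ |g|^2\le CdL\}$$
has probability at least $e^{-6L}$. On this event, $F(3g)\le CbdL\le e^{CL}J$.

The map $t\mapsto F(tg)$ is nondecreasing on $t\ge0$, and $(1+\eta)^\Lambda<3$. If $C_1$ is large, then on $E_0$ there is a least $i\in\{0,\dots,\Lambda-1\}$ with
$$F((1+\eta)^{i+1}g)\le2F((1+\eta)^ig).$$
Put $\zeta=(1+\eta)^ig$. The values of $F(\zeta)$ meet only $O(L)$ dyadic intervals. So there is a power of two $\alpha\in[J/4,CbdL]$ for which $E=E_0\cap\{\alpha\le F(\zeta)<2\alpha\}$ has probability at least $e^{-CL}$.

From now on, $\zeta$ has its conditional law given $E$. This law is symmetric because $F$ is even, and
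$$F(\zeta)\ge\alpha,\qquad F((1+\eta)\zeta)\le4\alpha.\tag{6}$$
By symmetry and $|\langle y,\zeta\rangle|\le3|\langle y,g\rangle|$, every $y\in\mathbb R^d$ satisfies
$$\mathbb Ee^{\langle y,\zeta\rangle}=\mathbb E\cosh\langle y,\zeta\rangle\le e^{CL+9|y|^2/2}.\tag{7}$$

*Step 2: the value of information.* Let $v(k)$ be the supremum of $\mathbb Eu(\zeta,\hat x)$ over random arms with $I(\zeta;\hat x)\le k$. We bound $v$ at small and at large $k$.

Let $t_x$ be the total variation distance between the law of $\zeta$ given $\hat x=x$ and the law of $\zeta$. The variable $\langle\zeta,x-x^*\rangle$ has mean zero, and by (6) its absolute value is at most $\Delta_\theta(x)+4\alpha$. Hence
$$\mathbb E[u(\zeta,x)\mid\hat x=x]\le\min\{1,2t_x\}\,(\Delta_\theta(x)+4\alpha)-\Delta_\theta(x)\le8\alpha t_x.$$
Pinsker's and Jensen's inequalities give $v(k)\le4\alpha\sqrt{2k}$. Thus $v(2^{-11})\le\alpha/8$.

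At the other end, symmetry and (6) give $\mathbb Ef(\zeta)\ge\alpha/2$. An optimal arm $x$ for $\theta+\zeta$ has $u(\zeta,x)\ge0$, so by (6) it belongs to $\mathcal Y=\{x:\Delta_\theta(x)\le4\alpha\Lambda\}$. In the seminorm $\max_{x\in\mathcal Y}|\langle\cdot,x-x^*\rangle|$, the vector $\zeta$ has size at most $4\alpha\Lambda$.

By the volumetric covering bound, the range of $\zeta$ splits into at most $(C\Lambda)^d$ cells of diameter at most $\alpha/16$ in this seminorm. Choose a point $\zeta'$ in each cell, and on that cell play an optimal arm for $\theta+\zeta'$. This loses at most $\alpha/8$ relative to $f(\zeta)$ and uses information at most $d\log(C\Lambda)$. Thus $v(d\log(C\Lambda))\ge3\alpha/8$.

Let $N_0$ be the least integer with $2^{N_0-11}\ge d\log(C\Lambda)$. For large $C_1$, we have $N_0\le\Lambda/64$. By the two bounds on $v$, some power of two $k\in[2^{-11},CdL]$ satisfies
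$$v(2k)-v(k)\ge\frac\alpha{4N_0}.$$

*Step 3: keep only the useful part of $\zeta$.* Choose a random arm $U$ with $I(\zeta;U)\le2k$ and $\mathbb Eu(\zeta,U)\ge v(k)+\alpha/(8N_0)$. Define
$$z=\mathbb E[\zeta\mid U].$$
Let $\delta$ be the power of two in $(\alpha/(16N_0),\,\alpha/(8N_0)]$. Then $\Lambda\delta\ge4\alpha\ge J$ and $\delta\le CbdL$. Condition (H2) follows from (6) and convexity of $F$.

To check (H1), it suffices to treat $I(z;\hat x)\le k$, since gaps are nonnegative. Generate $\hat x$ from $z$ so that $\zeta\to z\to\hat x$ is a Markov chain. Then $I(\zeta;\hat x)\le k$ and $\mathbb E[\zeta\mid z,\hat x]=z$. As $u$ is affine in its first argument,
$$\mathbb Eu(z,\hat x)=\mathbb Eu(\zeta,\hat x)\le v(k),\qquad\mathbb Ef(z)\ge\mathbb Eu(z,U)=\mathbb Eu(\zeta,U)\ge v(k)+\delta.$$
By (3), $\mathbb E\Delta_{\theta+z}(\hat x)\ge\delta$.

Finally, apply Lemma D.1(a) to the law of $\zeta$ given $U$, using (7) with $y=z/9$. Averaging over $U$ gives $\mathbb E|z|^2\le18(2k+CL)\le CLk$. ∎

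### B.2 One Prior Against All Allocations

For $Q\succeq0$, define $A_\theta(Q)=\max_x[x^\top Qx-\Delta_\theta(x)]$. This function is nonnegative, monotone and convex in $Q$, and $A_\theta(0)=0$.

**Lemma B.2.** Let $q\ge0$, $r=\rho_q(\Theta,n)>0$, $\ell\ge\log(3d+1/(nr^2))$ and $\Lambda=\lceil4C_1\ell\rceil$. There exist numbers $\delta,k,G>0$, probabilities $p_m$ with $p=\operatorname{avg}_mp_m>0$, and, whenever $p_m>0$, a finite mixture $\nu_m$ of $(\delta,k)$-hard priors at $\theta_m$, with the following properties. Put $S=p^{-1}\operatorname{avg}_mp_m\mathbb E_{\nu_m}zz^\top$. Then
$$\operatorname{avg}_mA_{\theta_m}(GS/k)\le p\delta,\tag{8}$$
$$\frac{cnr}{\ell^6}\le G\le np\delta,\qquad\frac{cr}\ell\le\delta\le\frac{Cd^2\ell}{nr},\qquad pM\ge\frac{cq}{\ell^2}.\tag{9}$$

*Proof.* Take $\pi^\circ$ and $a_m$ from Lemma A.2 with $\kappa=r/(8d)$. Put $b=2/(n\kappa)=16d/(nr)$.

*Step 1: respond to one allocation.* Fix any allocation $\pi$. Let $\tilde\pi=(\pi+\pi^\circ)/2$, $\Sigma=(nV(\tilde\pi))^{-1}$ and $J_m=J_{\theta_m}(\Sigma)$. Then $\|x\|^2_\Sigma\le b(\Delta_m(x)+a_m)$. Hence $\|x-x_m^*\|_\Sigma^2\le4b(\Delta_m(x)+a_m)$ for an optimal arm $x_m^*$, and Cauchy–Schwarz gives
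$$F_{\theta_m}(z)\le a_m+b\|z\|^2_{\Sigma^{-1}}.$$

Call $m$ *active* if $J_m\ge2a_m+r/4$. An active objective has $a_m\le J_m/2$ and $b\le64de^\ell J_m\le e^{4\ell}J_m$. Lemma B.1 with $L=4\ell$ gives it a hard prior, whose *level* $(\delta_m,k_m)$ satisfies
$$\frac r{4\Lambda}\le\delta_m\le\frac{Cd^2\ell}{nr},\qquad2^{-11}\le k_m\le Cd\ell.$$
These ranges do not depend on $\pi$, and they contain at most $N=\lceil C\ell^2\rceil$ levels.

Discard each active objective whose level is shared by fewer than $q/N$ active objectives. At most $q$ are discarded. Let $\mathcal M$ be the set of remaining active objectives. The definition of $\rho_q$, applied to $\tilde\pi$, gives
$$\frac{\operatorname{cost}(\pi)}2+\frac1M\sum_{m\in\mathcal M}J_m\ge r-\frac{\operatorname{cost}(\pi^\circ)}2-2\operatorname{avg}_ma_m-\frac r4\ge\frac r2.$$

A *response* is a set $\mathcal M$ of objectives with a hard prior for each, such that all levels lie in the above ranges and each level in use has at least $q/N$ members. For a response, put
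$$\bar\delta=\frac1M\sum_{m\in\mathcal M}\delta_m,\qquad Q=\frac1M\sum_{m\in\mathcal M}\frac{\delta_m}{k_m}\mathbb Ez_mz_m^\top.$$
Since $nV(\pi)\preceq2\Sigma^{-1}$, the response just constructed has $n\operatorname{tr}(V(\pi)Q)\le C\ell\bar\delta$. Take $n_1=cn/\ell\le n$ with $c$ small. Using $\delta_m\ge J_m/\Lambda$, we get
$$\operatorname{cost}(\pi)+\bar\delta-n_1\operatorname{tr}(V(\pi)Q)\ge\operatorname{cost}(\pi)+\frac{\bar\delta}2\ge\frac r{4\Lambda}.$$

*Step 2: exchange the quantifiers.* The left side is affine in $\pi$, and the allocations form a polytope. By compactness, finitely many responses suffice to keep it above $r/(8\Lambda)$. The minimax theorem gives a finitely supported random response such that
$$\operatorname{cost}(\pi)+\mathbb E\bar\delta-n_1\operatorname{tr}(V(\pi)\,\mathbb EQ)\ge\frac r{8\Lambda}\quad\text{for all }\pi.$$
Taking $\pi$ greedy gives $\mathbb E\bar\delta\ge r/(8\Lambda)$. Minimizing over $\pi$ gives $\operatorname{avg}_mA_{\theta_m}(n_1\mathbb EQ)\le\mathbb E\bar\delta$.

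*Step 3: keep one level.* Some level $(\delta,k)$ contributes a fraction $t\ge1/N$ of $\mathbb E\bar\delta$. Let $w$ be the probability that the response uses this level. Conditionally on that event, let $p_m$ be the probability that $m$ has this level. Let $\nu_m$ be the mixture of the priors of $m$, given that it has this level. Then
$$pM\ge q/N,\qquad t\,\mathbb E\bar\delta=wp\delta,\qquad\mathbb EQ\succeq wp\delta\,S/k.$$
Set $G=tn_1wp\delta=t^2n_1\mathbb E\bar\delta$, so that (9) holds. Monotonicity and convexity of $A_\theta$ give
$$\operatorname{avg}_mA_{\theta_m}(GS/k)\le\operatorname{avg}_mA_{\theta_m}(tn_1\mathbb EQ)\le t\,\mathbb E\bar\delta\le p\delta.\qquad∎$$

### B.3 Many Objectives Remove the Advantage of Adaptivity

Consider the following finitely supported experiment, performed independently for each $m$. Draw a center $\theta_m$ and a flag $\xi_m\in\{0,1\}$. If $\xi_m=1$, also draw a $(\delta,k)$-hard prior at $\theta_m$, and then draw $z_m$ from that prior. Otherwise set $z_m=0$. Put $p=\operatorname{avg}_m\mathbb E\xi_m$ and $S=p^{-1}\operatorname{avg}_m\mathbb Ez_mz_m^\top$.

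**Lemma B.3.** Let $\Lambda\ge\max\{2,\log(3d)\}$, and let $C_2$ be a large universal constant. Suppose that
$$\operatorname{avg}_m\mathbb EA_{\theta_m}(GS/k)\le p\delta,\qquad pM\ge C_2d\Lambda^2.$$
Let $\tau\le G/(8\Lambda^2p\delta)$ be a positive multiple of $M$. Then, for every algorithm, there is an outcome of the experiment and an instance $\theta_m'=\theta_m+\tilde z_m$ with
$$R(\tau;\Theta')\ge\tau p\delta/5.$$
Here $\tilde z_m\in\{0,z_m\}$, and at most $2pM$ of the $\tilde z_m$ are nonzero.

*Proof.* *Step 1: truncate.* Each $z_m$ lies in the range of $S$ almost surely. Write $S^+$ for the pseudoinverse. Set $\tilde z_m=z_m$ if $z_m^\top S^+z_m\le16d\Lambda$, and $\tilde z_m=0$ otherwise. By Markov's inequality, this changes at most $pM/(16\Lambda)$ vectors in expectation. Next, reset all $\tilde z_m$ to zero unless
$$\sum_m\tilde z_m\tilde z_m^\top\preceq2pM\,S\quad\text{and}\quad\sum_m\xi_m\le2pM.\tag{10}$$
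By Lemma D.2, a reset has probability at most $2d\,(e/4)^{pM/(16d\Lambda)}\le1/(512\Lambda^2)$. Since $\mathbb E(\sum_m\xi_m)^2\le2(pM)^2$, Cauchy–Schwarz shows that it changes at most $pM/(16\Lambda)$ further vectors in expectation. After this step, the first inequality in (10) always holds.

*Step 2: small regret requires information.* Run the algorithm on the random instance $\Theta'$ for $\tau$ rounds, and let $\mathcal H$ be the history. Put $\bar r=\mathbb ER(\tau;\Theta')/\tau$. Let $\hat x_m$ be the arm pulled in a uniformly random round of objective $m$. Applying (5) to the truncated objectives gives
$$\operatorname{avg}_m\mathbb E\Delta_{\theta_m+z_m}(\hat x_m)\le2\bar r+2\Lambda\delta\cdot\frac p{8\Lambda}=2\bar r+\frac{p\delta}4.$$
Let $\mathcal D$ record all centers, flags and priors. The $z_m$ are independent given $\mathcal D$. By (H1), data processing and Lemma D.1(b),
$$2\bar r+\frac{p\delta}4\ge p\delta-\frac\delta{kM}\,I(z_1,\dots,z_M;\mathcal H\mid\mathcal D).\tag{11}$$

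*Step 3: information costs regret.* Compare the law of $\mathcal H$ with its law under the centers. Lemma D.1(b,c) and (10) give
$$I(z_1,\dots,z_M;\mathcal H\mid\mathcal D)\le\frac12\mathbb E\sum_{t\le\tau}\sum_m\langle\tilde z_m,x(t)\rangle^2\le pM\,\mathbb E\sum_{t\le\tau}x(t)^\top Sx(t).$$
The last inequality holds however the arms depend on the $z_m$. By the definition of $A_\theta$ and by (5), for every $m$ and $x$,
$$\frac Gk\,x^\top Sx\le\Delta_{\theta_m}(x)+A_{\theta_m}(GS/k)\le2\Lambda\Delta_{\theta'_m}(x)+\Lambda^2\delta\xi_m+A_{\theta_m}(GS/k).$$
Use this in round $t$ with $m=m(t)$. The term subtracted in (11) is then at most
$$\frac{\tau p\delta}G\big(2\Lambda\bar r+2\Lambda^2p\delta\big)\le\frac{\bar r}4+\frac{p\delta}4.$$
Hence $\bar r\ge2p\delta/9\ge p\delta/5$, and some outcome attains this bound. ∎

### B.4 Proof of Theorem 2

By (2), the interval $(0,1)$ contributes at most $2d\le\Gamma_q/2$ to $\Gamma_q$. So there is $n\in[1,T]$ for which $r=\rho_q(\Theta,n)$ satisfies $nr\ge\Gamma_q/(2\ell)\ge1$. In particular $1/(nr^2)\le n\le T$, and Lemma B.2 applies with the given $\ell$.

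Decrease $G$ to $c\Gamma_q/\ell^7$, which preserves (8). If the constant $C$ in the theorem is large, (9) gives
$$pM\ge C_2d\Lambda^2,\qquad\Lambda^2\delta\le\frac{Cd^2\ell^4}{\Gamma_q}\le1,\qquad M\le\frac G{8\Lambda^2p\delta}\le T.$$
Let $\tau$ be the largest multiple of $M$ not exceeding $G/(8\Lambda^2p\delta)$. Apply Lemma B.3 with the fixed centers $\theta_m$, flags of probability $p_m$, and the mixtures $\nu_m$. It yields an instance with
$$R(\tau;\Theta')\ge\frac G{80\Lambda^2}\ge\frac{c\,\Gamma_q}{\ell^9}.$$

Put $a_m=\Lambda^2\delta\,\mathbf 1\{\tilde z_m\ne0\}$ and $\bar a=\operatorname{avg}_ma_m$. Then $\tau\bar a\le2\tau\Lambda^2p\delta\le G/4\le\Gamma_q$, so (5) gives the first closeness property. By (5) and Lemma A.1(b), every $n'>0$ satisfies
$$\rho(\Theta',n')\le2\rho\big(\Theta,n'/(4\Lambda^2)\big)+2\bar a.$$
Integrating over $(0,\tau)$ gives the second property. ∎

### B.5 Proof of Theorem 3

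The upper bound follows from Theorem 1 and (2). Together with Lemma C.2 below, it also shows that $\omega\ge c$.

For the lower bound, choose an instance $(\theta_1,\dots,\theta_{M_0})$ with $r=\rho(\Theta,1)\ge\omega/2$. Apply Lemma B.2 with $q=0$, $n=1$ and $\ell=\log(3d+1/r^2)\le C\log d$. Then $G\delta\ge c\,\omega^2/\ell^7$.

Fix a scale $s>0$ and generate each of the $M$ objectives independently as follows. Choose an index $i$ with probability $p_i/(pM_0)$. Use the center $s\theta_i$, set the flag to one, and draw a hard prior from the mixture $\nu_i$, scaled by $s$.

These priors are $(s\delta,k)$-hard, and their overall second moment is $s^2S$. Since $p_i\le1$ and $A_\theta\ge0$, (8) gives
$$\mathbb EA_{s\theta_i}\big((G/s)\,s^2S/k\big)\le s\delta.$$
For $M\ge Cd\log^2d$, Lemma B.3 therefore applies with $(p,\delta,G)$ replaced by $(1,s\delta,G/s)$.

Given a large $T$, take $\tau=M\lfloor T/M\rfloor$ and choose $s$ so that $\tau=G/(8\Lambda^2\delta s^2)$. Every algorithm then has, on some instance,
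$$R(T;\Theta')\ge\frac{\tau s\delta}5=\frac{\sqrt{\tau G\delta/8}}{5\Lambda}\ge\frac{c\,\omega\sqrt\tau}{\ell^{9/2}}.$$
The unscaled experiment has finite support, and $s\to0$ as $T\to\infty$. Hence $B(\Theta')\le1$ for large $T$. ∎

## C The Price of Many Objectives

### C.1 Two Minimax Lower Bounds

**Lemma C.1 (Gaussian priors).** Let $\Theta$ be an instance, let $\Sigma_1,\dots,\Sigma_M\succeq0$, and put $\bar\Sigma=\operatorname{avg}_m\Sigma_m$. Suppose that $a\ge0$ and $b,b'>0$ satisfy, for all $m$ and $x$,
$$x^\top\Sigma_mx\le b(\Delta_m(x)+a),\qquad x^\top\bar\Sigma x\le b'(\Delta_m(x)+a).$$
Then $\operatorname{avg}_mJ_{\theta_m}(\Sigma_m)\le a+\sqrt{bb'}\,W_M(\mathcal X)$.

*Proof.* Let $T$ be a multiple of $M$ and put $s=(bb'T)^{-1/2}$. Run any algorithm on $\theta_m'=s(\theta_m+z_m)$, with independent $z_m\sim N(0,\Sigma_m)$. Define $\mathcal H$ and $\hat x_m$ as in Lemma B.3, and put $\bar\Delta=\operatorname{avg}_m\mathbb E\Delta_m(\hat x_m)$.

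The posterior of $z_m$ is always Gaussian with covariance at most $\Sigma_m$. The chain rule and Lemma D.1(b,d) give
$$\operatorname{avg}_mI(z_m;\mathcal H)\le\frac{s^2}2\,\mathbb E\sum_{t\le T}x(t)^\top\bar\Sigma x(t)\le\frac{\bar\Delta+a}{2b}.$$
Apply Lemma D.1(a) to the joint law of $(z_m,\hat x_m)$ and the product of its marginals, with the function $\langle z,x\rangle/b-x^\top\Sigma_mx/(2b^2)$. This yields
$$\mathbb E\langle z_m,\hat x_m\rangle\le b\,I(z_m;\mathcal H)+\tfrac12\big(\mathbb E\Delta_m(\hat x_m)+a\big).$$
Thus $\operatorname{avg}_m\mathbb E\langle z_m,\hat x_m\rangle\le\bar\Delta+a$. With $\bar J=\operatorname{avg}_mJ_{\theta_m}(\Sigma_m)$, the expected regret is
$$sT\big(\bar J+\bar\Delta-\operatorname{avg}_m\mathbb E\langle z_m,\hat x_m\rangle\big)\ge\sqrt{\frac T{bb'}}\,(\bar J-a).$$
Instances with $B(\Theta')>1$ contribute at most $T\,\mathbb E[B(\Theta');B(\Theta')>1]$, which tends to zero by Gaussian tail bounds. ∎

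**Lemma C.2.** Every $\mathcal X$ satisfies $W_1(\mathcal X)\ge\sqrt d/16$.

*Proof.* This is the standard two-point argument. Fix an algorithm. Let $\mu$ be the equal mixture of the uniform law on $\mathcal X$ and the algorithm's expected arm frequencies under $\theta=0$. Put $V=\mathbb E_\mu xx^\top$.

For independent $x,x'\sim\mu$, we have $\mathbb E\|x-x'\|^2_{V^{-1}}=2(d-\|\mathbb E_\mu x\|_{V^{-1}}^2)\ge2(d-1)\ge d$. Choose a difference of arms $y$ with $\|y\|^2_{V^{-1}}\ge d$, and set
$$\theta=\frac{V^{-1}y}{4\sqrt T\,\|y\|_{V^{-1}}}.$$
Lemma D.1(c) gives $\mathrm{KL}(P_0\|P_{\pm\theta})\le1/16$, so both total variation distances are below $1/4$. On every arm, $\Delta_\theta+\Delta_{-\theta}$ equals $H=h(\theta)+h(-\theta)\ge\sqrt{d/T}/4$. Therefore
$$R(T;\theta)+R(T;-\theta)\ge TH/2\ge\sqrt{dT}/8.$$
The uniform component of $\mu$ ensures that the gaps are at most one for large $T$. ∎

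### C.2 Proof of Theorem 4(a)

Running a separate algorithm for each objective gives $W_M\le\sqrt M\,W_1$.

For the other bound, take any $\Theta$ and apply Lemma A.2. Apply Lemma C.1 to each objective on its own, with covariance $(V^\circ)^{-1}$, $a=a_m$ and $b=b'=1/\kappa$. It gives $J_{\theta_m}((V^\circ)^{-1})\le a_m+W_1/\kappa$. Hence $\rho(\Theta,1)\le\kappa d+W_1/\kappa$, and optimizing $\kappa$ yields
$$\omega\le2\sqrt{d\,W_1}.$$
By the upper bound in Theorem 3 and by Lemma C.2, $W_M\le C\sqrt{d/W_1}\;W_1\le Cd^{1/4}W_1$. ∎

### C.3 Proof of Theorem 4(b)

*The arm set.* Let $P=\lceil\sqrt{d\log d}\rceil$ and $N=\lfloor(d-2)/P\rfloor\ge3$. Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$. Let $v_1,\dots,v_N$ be the vertices of a regular polygon on the unit circle of the first factor. Let $e_1,\dots,e_{d-2}$ be the standard basis of the second factor, and choose disjoint blocks $I_1,\dots,I_N$ of $P$ coordinates each.

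For any direction in the plane, the nearest vertex is at angle at most $\pi/N$, and the third nearest is at angle at least $2\pi/N$. So there is $\chi\in(0,1)$ such that, for every $\theta$, all but at most two indices $i$ satisfy
$$\langle\theta,v_i\rangle\le(1-\chi)\max_j\langle\theta,v_j\rangle.\tag{12}$$
Put $\beta=\chi/(2P)$ and let $\mathcal X=\mathcal Y_0\cup\dots\cup\mathcal Y_N$, where
$$\mathcal Y_0=\{v_1,\dots,v_N\}\cup\{\pm e_j\}_{j\le d-2},\qquad\mathcal Y_i=\Big\{v_i+\beta\sum_{j\in I_i}\sigma_je_j:\ \sigma_j=\pm1\Big\}.$$
A small cube thus sits at each vertex of the polygon. One objective needs to learn at most two cubes, but different objectives may need different cubes.

*One objective.* Fix $\theta$ and write $\Delta=\Delta_\theta$. If $i$ satisfies (12), then $\Delta(v_i)\ge\chi h(\theta)$. For $x\in\mathcal Y_i$, it follows that
$$\Delta(x)=\Delta(v_i)+\beta\sum_{j\in I_i}\Delta(\sigma_je_j)-\beta Ph(\theta)\ge\frac12\Big(\Delta(v_i)+\beta\sum_{j\in I_i}\Delta(\sigma_je_j)\Big).$$
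Consequently $\langle z,x\rangle-\Delta(x)\le2\max_{y\in\mathcal Y_0}[\langle z,y\rangle-\Delta(y)/2]_+$. Choose indices $i_1,i_2$ that include all exceptions to (12). Then
$$J_\theta(\Sigma)\le2\sum_{\mathcal Y\in\{\mathcal Y_0,\mathcal Y_{i_1},\mathcal Y_{i_2}\}}\mathbb E\max_{y\in\mathcal Y}\big[\langle z,y\rangle-\Delta(y)/2\big]_+.\tag{13}$$

Fix $\varepsilon>0$. Add an optimal arm to each of these three sets, and let $d_{\mathcal Y}$ be the dimension of the resulting span. It equals $d$ for $\mathcal Y_0$ and is at most $P+2$ for a cube. Apply Lemma A.2 inside each span with $\kappa=\varepsilon/d_{\mathcal Y}$, and average the three allocations. The average has cost at most $\varepsilon$, and its Gram matrix $V\succ0$ satisfies
$$\|y\|^2_{V^{-1}}\le b_{\mathcal Y}(\Delta(y)+\varepsilon)\ \text{ for }y\in\mathcal Y,\qquad b_{\mathcal Y}=3d_{\mathcal Y}/\varepsilon.$$
For $z\sim N(0,V^{-1})$, this implies $\mathbb E\exp\big((\langle z,y\rangle-(\Delta(y)+\varepsilon)/2)/b_{\mathcal Y}\big)\le1$. Each expectation in (13) is therefore at most $\varepsilon/2+b_{\mathcal Y}\log(1+|\mathcal Y|)$. Hence
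$$\rho(\theta,1)\le C\varepsilon+C(d\log d+P^2)/\varepsilon.$$
Taking $\varepsilon=P$ gives $\rho(\theta,1)\le CP$ for every $\theta$. The same bound holds for any list of identical objectives. By (2) and Theorem 1, $W_1\le CP$.

*Many objectives.* Let $N'=\min\{M,N\}$. Assign each objective $m$ a block $i(m)\le N'$, with at most $2M/N'$ objectives per block. Put $\theta_m=t\,v_{i(m)}$, and let $\Sigma_m$ be $\beta^{-2}$ times the projection onto the coordinates in $I_{i(m)}$.

The arms in $\mathcal Y_{i(m)}\cup\{v_{i(m)}\}$ have zero gap for objective $m$. They satisfy $x^\top\Sigma_mx\le P$ and $x^\top\bar\Sigma x\le2P/N'$. The gaps of all other arms tend to infinity with $t$. For large $t$, Lemma C.1 thus applies with $a=P/2$, $b=2$ and $b'=4/N'$.

Maximizing over the cube gives $J_{\theta_m}(\Sigma_m)\ge P\sqrt{2/\pi}$. Therefore
$$W_M\ge\big(\sqrt{2/\pi}-\tfrac12\big)P\sqrt{N'/8}\ge c\sqrt{N'}\,W_1.$$
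Since $N\asymp\sqrt{d/\log d}$, this proves the claim. ∎

## D Technical Lemmas

**Lemma D.1** (standard; see Polyanskiy & Wu, 2025, and Lattimore & Szepesvári, 2020).

(a) (Donsker–Varadhan.) $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$.

(b) If $Z=(z_1,\dots,z_M)$ has independent components, then for every law $Q$,
$$\sum_mI(z_m;\mathcal H)\le I(Z;\mathcal H)\le\mathbb E\,\mathrm{KL}(P_{\mathcal H\mid Z}\|Q).$$

(c) The laws of the history of one algorithm under two instances satisfy
$$\mathrm{KL}(P_{\Theta'}\|P_\Theta)=\tfrac12\mathbb E_{\Theta'}\sum_t\sum_m\langle\theta'_m-\theta_m,x(t)\rangle^2.$$

(d) If $g$ is a standard Gaussian vector independent of $Y$, then $I(Y;Y+g)\le\frac12\operatorname{tr}\operatorname{Cov}(Y)$.

**Lemma D.2** (matrix Chernoff bound; Tropp, 2012, Theorem 1.1). Let $Y_m$ be independent symmetric matrices of dimension at most $d$, with $0\preceq Y_m\preceq bI$ and $\sum_m\mathbb EY_m\preceq\mu I$. Then
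$$\mathbb P\Big(\lambda_{\max}\Big(\sum_mY_m\Big)\ge2\mu\Big)\le d\,(e/4)^{\mu/b}.$$
Tropp states this with $\mu=\lambda_{\max}(\sum_m\mathbb EY_m)$. Adding deterministic summands gives the form above.
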